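# A SERIES TEST FOR THE PENALTY PARAMETERS OF THE METHOD OF MULTIPLIERS ON TAME NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic method of multipliers, with the classical update and nondecreasing penalty parameters $c_k$, is analyzed for nonconvex programs that satisfy a compactness condition and have semialgebraic (or, more generally, polynomially bounded o-minimal) data. Subproblems are solved globally, up to a small relative tolerance. No constraint qualification, second order condition or saddle point is assumed. Let $\gamma_B(c)$ be the duality gap of the augmented Lagrangian with penalty $c$ over multipliers of norm at most $B$. If $c_0$ is large and the multipliers remain in that ball, the sum of their squared steps agrees with $\sum c_k\gamma_B(c_k)$ up to multiplicative and additive constants. Convergence of this series for some $B$ is necessary for the multipliers to converge with square summable steps. It is sufficient when $c_0$ is large compared with the initial multiplier and the sum of the series. With exact minimization and the usual adaptive penalty rule, the multipliers converge, from any start, if and only if the value function has a regular subgradient at the origin.

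## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed, and let $f:X\to\mathbb R$ and $h:X\to\mathbb R^m$ be continuous. We consider the program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in X. \tag{1.1}$$

Inequality constraints are included by means of slack variables. The value function is $p(u)=\inf\{f(x):x\in X,\ h(x)=u\}$, and $f^*=p(0)$. Two assumptions are in force throughout.

**(H1)** The program is feasible, $f$ is bounded below, and $\{x\in X: f(x)\le t,\ |h(x)|\le t\}$ is compact for every $t$.

**(H2)** $X$, $f$ and $h$ are *tame*, that is, definable in one polynomially bounded o-minimal structure on the real field.

Semialgebraic data satisfy (H2). So do functions analytic near a compact semianalytic set $X$ (van den Dries & Miller 1996).

For $c>0$, the augmented Lagrangian and its gap function are

$$L(x,y,c)=f(x)+\langle y,h(x)\rangle+\tfrac c2|h(x)|^2,\qquad \Gamma(y,c)=f^*-\min_{x\in X}L(x,y,c).$$

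By (H1), $\Gamma$ is finite and nonnegative, it is convex in $y$, and it decreases to $0$ as $c\to\infty$. The equality $\Gamma(y,c)=0$ means that $y$ and a solution of (1.1) form a saddle point of $L(\cdot,\cdot,c)$. For $B>0$ we put

$$\gamma_B(c)=\min\{\Gamma(y,c):|y|\le B\}.$$

Let $0<c_k\uparrow c_\infty\le+\infty$ be a nondecreasing sequence and let $\eta\ge0$. A *run* of the method of multipliers of Hestenes (1969) and Powell (1969) is a sequence $(x^k,y^k)\in X\times\mathbb R^m$ such that

$$L(x^k,y^k,c_k)\le\min_{x\in X}L(x,y^k,c_k)+\eta c_k|h(x^k)|^2,\qquad y^{k+1}=y^k+c_kh(x^k). \tag{1.2}$$

We write $d_k=y^{k+1}-y^k$ and $\Gamma_k=\Gamma(y^k,c_k)$. A run is *exact* if $\eta=0$. It is *stable* if $\{y^k\}$ is bounded and $\sum|d_k|^2<\infty$.

For a convex program, the method is the proximal point algorithm applied to the dual (Rockafellar 1976). If a Lagrange multiplier exists, every exact run is stable and convergent, whatever the sequence $\{c_k\}$. Luque (1984) related the speed of convergence to a growth exponent of the dual problem, and dispensed with uniqueness of the multiplier, compactness of the solution sets and strong convexity. In his setting the choice of $\{c_k\}$ affects only the speed.

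Without convexity the duality gap may be positive for every finite $c$ (Rockafellar 1974), and the choice of $\{c_k\}$ can decide whether the multipliers converge at all. The established results on their convergence use second order information. Bertsekas (1976) assumed linear independence of the constraint gradients and second order sufficiency. Fernández and Solodov (2012) removed the constraint qualification, and Hang and Sarabi (2023) treated composite problems. Izmailov, Kurennoy and Solodov (2015) assumed a noncritical multiplier, and Rockafellar (2023) assumed variational sufficiency.

For globally solved subproblems, Birgin, Floudas and Martínez (2010) obtained primal convergence by confining the multipliers to a bounded set. Dolgopolik (2024) showed that multipliers and penalties can both remain bounded only if the augmented dual has a solution. Tameness has been used by Bolte, Sabach and Teboulle (2018) for proximal variants of the method, together with a regularity condition on the constraints.

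This paper determines how fast the penalties must grow for the runs to be stable. The answer is the condition

$$\sum_{k=0}^\infty c_k\gamma_B(c_k)<\infty\quad\text{for some }B>0. \tag{S}$$

In Theorem 2.1 we show that the multipliers of a stable run converge, and that a stable run can exist only under (S). An example shows that when (S) fails, every exact run may be unbounded.

The main result is Theorem 4.1. For small $\eta$ and large $c_0$, it shows that $\sum|d_k|^2$ and the series in (S) have comparable partial sums as long as $|y^k|\le B$. It also shows, with no boundedness assumption, that (S) implies stability when $c_0$ is large compared with $|y^0|$ and the sum of the series. For large constant penalties (S) reduces to the existence of a saddle point. Its chief interest lies in unbounded penalties and in programs that have no saddle point. We know of no earlier criterion of this kind.

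Theorem 5.1 deals with exact runs under the usual adaptive penalty rule. There the multipliers converge, from any start, precisely when the set

$$Y=\Big\{y:\ \liminf_{u\to0,\ u\ne0}\frac{p(u)-f^*+\langle y,u\rangle}{|u|}\ge0\Big\}$$

is nonempty. The set $-Y$ is the regular subdifferential of $p$ at $0$, and it is closed (Rockafellar & Wets 1998, Th. 8.6).

Criterion (1.2) asks for nearly global minimizers, whereas several of the local results above need only nearly stationary points. Our theorems therefore do not contain theirs.

We shall use three standard facts about tame objects (van den Dries & Miller 1996, §§2 and 4).

**(T1)** Sets and functions defined from tame ones by first order formulas are tame. A tame family of nonempty sets has a tame selection.

**(T2)** If $F(a,t)$, $t>0$, is tame, then $F(a,\cdot)$ is piecewise monotone in each coordinate, with a number of pieces bounded independently of $a$. Its total variation is thus at most $C\sup_t|F(a,t)|$, with $C$ independent of $a$.

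**(T3)** As $t\to0$, or as $t\to\infty$, a tame real function of $t$ either vanishes eventually or is asymptotic to $at^\beta$ with $a\ne0$.

Apply (T3) and Gaussian elimination to the coordinates of a tame curve $w$. Near $0$ or $\infty$ this gives

$$w(t)=\sum_{l=1}^J\varphi_l(t)a_l,\qquad \varphi_l(t)\sim t^{\beta_l}, \tag{1.3}$$

where the $a_l$ are fixed vectors, the $\beta_l$ are distinct, and each $\varphi_l$ is a linear combination of the coordinates of $w$.

For a nonempty compact tame set $D$, let $y_D(c)$ be a tame choice of a minimizer of $\Gamma(\cdot,c)$ over $D$. We write $y_B$ when $D$ is the ball $|y|\le B$. By (T2), $y_D$ has finite total variation. By (T3), either $\gamma_B$ vanishes for large $c$, in which case we put $\beta_B=\infty$, or $\gamma_B(c)\sim ac^{-\beta_B}$ with $a,\beta_B>0$.

The following two propositions collect the elementary facts needed later.

**Proposition 1.1.** *For a run, put $\pi_k(y)=f(x^k)-f^*+\langle y,h(x^k)\rangle$. For all $y\in\mathbb R^m$ and $r>0$,*

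$$|y^{k+1}-y|^2+2c_k\Gamma_k+2c_k\pi_k(y)\le|y^k-y|^2+2\eta|d_k|^2, \tag{1.4}$$

$$c_k\pi_k(y)\ge-c_k\Gamma(y,r)-\frac r{2c_k}|d_k|^2, \tag{1.5}$$

$$|y^{k+1}-y|^2+2c_k\big(\Gamma_k-\Gamma(y,r)\big)\le|y^k-y|^2+\Big(\frac r{c_k}+2\eta\Big)|d_k|^2. \tag{1.6}$$

*If $|m_k|\le B$, $\sum|m_{k+1}-m_k|\le V$, and $U=\max_{k\le N}|y^k|$, then*

$$\sum_{k<N}\big(|y^k-m_k|^2-|y^{k+1}-m_k|^2\big)\le(|y^0|+B)^2+2(U+B)V. \tag{1.7}$$

*Proof.* Expanding the squares gives

$$|y^k-y|^2-|y^{k+1}-y|^2=2c_k\big[f(x^k)+\langle y,h(x^k)\rangle-L(x^k,y^k,c_k)\big],$$

and (1.4) follows from (1.2). Inequality (1.5) restates $L(x^k,y,r)\ge f^*-\Gamma(y,r)$, and (1.6) combines the two. The sum in (1.7) telescopes up to the terms $|y^{k+1}-m_{k+1}|^2-|y^{k+1}-m_k|^2$, each of which is at most $2(U+B)|m_{k+1}-m_k|$. ∎

**Proposition 1.2.**

*(a) If $\hat y_i\to\hat y$, $r_i\to\infty$ and $r_i\Gamma(\hat y_i,r_i)\to0$, then $\hat y\in Y$.*

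*(b) If $y\in Y$, there are $a>0$ and $s\in(0,1)$ such that $p(u)-f^*+\langle y,u\rangle\ge-a|u|^{1+s}$ for all $u$.*

*(c) $Y\ne\emptyset$ if and only if $\beta_B>1$ for some $B$.*

*Proof.* (a) Let $D$ be a closed ball of positive radius centered at $\hat y$. The tame function $c\,\Gamma(y_D(c),c)$ tends to $0$ along $\{r_i\}$, and hence as $c\to\infty$. Let $\bar y=\lim y_D(c)\in D$. Given $\varepsilon>0$, take $c=\varepsilon/|u|$. As $u\to0$,

$$p(u)-f^*+\langle\bar y,u\rangle\ge-\Gamma(y_D(c),c)-\tfrac c2|u|^2-|y_D(c)-\bar y||u|=-\big(\tfrac\varepsilon2+o(1)\big)|u|.$$

Thus $\bar y\in Y$. Since $D$ is arbitrarily small and $Y$ is closed, $\hat y\in Y$.

(b) The tame function $t\mapsto\sup_{|u|\le t}\{f^*-p(u)-\langle y,u\rangle\}$ is nonnegative and $o(t)$ as $t\to 0$. By (T3) it is $O(t^{1+s})$ for some $s\in(0,1)$. For $u$ away from $0$ the inequality holds because $f$ is bounded below.

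(c) If $\beta_B>1$, apply (a) to $y_B$. Conversely, (b) gives $\Gamma(y,c)=O(c^{-(1+s)/(1-s)})$. ∎

## 2. Necessary Conditions

The results of this section hold for all $y^0$, $c_0$ and $\eta$.

**Theorem 2.1.** *Let $(x^k,y^k)$ be a run.*

*(a) If the run is stable, then $\{y^k\}$ converges.*

*(b) If $y^k\to y^\infty$, then $y^\infty\in Y$, both $h(x^k)$ and $f(x^k)-f^*$ are $o(1/c_k)$, and all cluster points of $\{x^k\}$ solve (1.1). If also $c_\infty<\infty$, then $\Gamma(y^\infty,c_\infty)=0$.*

*(c) If the run is stable, then (S) holds with any $B>0$ that bounds $\{|y^k|\}$.*

*Proof.* (a) Cover the set of cluster points of $\{y^k\}$ by finitely many open balls of radius $\varepsilon$ centered in that set, and let $D$ be the union of their closures. Put $m_k=y_D(c_k)$. For large $k$ we have $y^k\in D$, so $\Gamma(m_k,c_k)\le\Gamma_k$. Then (1.6) gives

$$|y^{k+1}-m_k|^2\le|y^k-m_k|^2+(1+2\eta)|d_k|^2.$$

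As $\{c_k\}$ is monotone, $\sum|m_{k+1}-m_k|<\infty$. Hence $m_k$ tends to some $m_\infty\in D$, and $|y^k-m_k|$ converges. All cluster points are therefore at the same distance from $m_\infty$, and this distance is at most $\varepsilon$. Since $\varepsilon$ is arbitrary, there is only one cluster point.

Before proving (b) and (c), we fix $B$. By (T3) there are $K\ge1$ and $\bar c$ such that $\gamma_B(Kc)\le\frac12\gamma_B(c)$ for $c\ge\bar c$. Suppose that $|y^k|\le B$ and $c_k\ge\bar c$, and put $m_k=y_B(Kc_k)$. Then $\Gamma(m_k,Kc_k)\le\frac12\Gamma_k$, and (1.6) yields

$$c_k\gamma_B(c_k)\le c_k\Gamma_k\le|y^k-m_k|^2-|y^{k+1}-m_k|^2+(K+2\eta)|d_k|^2. \tag{2.1}$$

(b) Here $c_kh(x^k)=d_k\to0$, so (1.2) gives

$$c_k\big(f(x^k)-f^*\big)=-c_k\Gamma_k+o(1). \tag{2.2}$$

By (H1), $\{x^k\}$ is bounded and its cluster points are feasible. By (2.2) they are optimal, and $f(x^k)\to f^*$.

If $c_\infty=\infty$, then (2.1) shows that $c_k\Gamma_k\to0$, and $y^\infty\in Y$ by Proposition 1.2(a). If $c_\infty<\infty$, then (2.2) shows that $\Gamma_k\to0$. Since $\Gamma(y^k,c_\infty)\le\Gamma_k$, we obtain $\Gamma(y^\infty,c_\infty)=0$, and again $y^\infty\in Y$. In both cases (2.2) gives the estimate for $f(x^k)$.

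(c) If $c_\infty=\infty$, sum (2.1) and use (1.7). Otherwise sum (1.6) with $y=y^\infty$ and $r=c_\infty$. In either case $\sum c_k\Gamma_k<\infty$, and $\gamma_B(c_k)\le\Gamma_k$. ∎

**Example.** The next program shows that (S) can be necessary even for boundedness of the multipliers. Let $\alpha\in(1,2)$ be rational, let $\beta=\alpha/(2-\alpha)$, and put

$$X=[-1,1]\times[0,1],\qquad f(t,z)=-|t|^\alpha(1+z),\qquad h(t,z)=(t,\ |t|^\alpha z^2).$$

Taking $z=0$ and $y_1t\le0$ gives $\Gamma(y,c)\ge\max_{0\le t\le1}(t^\alpha-ct^2/2)$ for all $y$. Also $\Gamma(0,c)\le\max_{t\ge0}(2t^\alpha-ct^2/2)$. Hence $\beta_B=\beta$ for every $B$, and (S) reads $\sum c_k^{1-\beta}<\infty$.

Consider an exact run with $c_0\ge1$, and suppose that the nondecreasing sequence $\{y_2^k\}$ is bounded above by some $M\ge\frac12$. Write $x^k=(t,z)$. Since $\Gamma_k>0$ we have $t\neq0$, and by symmetry $y_1^kt\le0$.

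The derivative of $L$ in $z$ is $|t|^\alpha(2zy_2^{k+1}-1)$. Thus $z>0$ and $2zy_2^{k+1}\le1$, with equality unless $z=1$. In particular $z\ge1/(2M)$. If $|t|<1$, stationarity in $t$ gives

$$c_k|t|\ge\alpha|t|^{\alpha-1}\big(1+z-z^2y_2^{k+1}\big)\ge|t|^{\alpha-1}.$$

So $|t|\ge c_k^{-1/(2-\alpha)}$, which is also true if $|t|=1$. It follows that

$$y_2^{k+1}-y_2^k=c_k|t|^\alpha z^2\ge c_k^{1-\beta}/(4M^2).$$

Therefore, when (S) fails, $y_2^k\to+\infty$ in every exact run with $c_0\ge1$.

## 3. Square Summability of the Steps

In the convex theory, the squared distance to a multiplier drops by at least $|d_k|^2$ at each exact step. Inequality (1.6) has no such term, and $|d_k|^2$ even appears on the wrong side. We show in this section that tameness restores the missing term after summation over $k$.

Fix any $\bar y\in\mathbb R^m$. For $c>0$ and $\varepsilon\ge0$ define

$$q(x)=\max\{0,\ f(x)-f^*+\langle\bar y,h(x)\rangle\},$$

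$$G(c,\varepsilon,v)=\sup_{x\in X}\big\{\langle v,ch(x)\rangle-\tfrac12|ch(x)|^2-\varepsilon c\,q(x)\big\}.$$

The function $G$ is tame, convex in $v$ and nonincreasing in $\varepsilon$, and $0\le G\le\frac12|v|^2$. Moreover

$$G(c,\varepsilon,v)=c^2G(1,\varepsilon/c,v/c),\qquad G(c,1,\bar y-y)\le c\,\Gamma(y,c). \tag{3.1}$$

**Theorem 3.1.** *There are $A_0,\rho>0$ with the following property. Let $0<c_0\le\dots\le c_{N-1}$, let $x_k\in X$ be arbitrary, and let $d_k=c_kh(x_k)$ and $v_{k+1}=v_k-d_k$. If $|v_k|\le\rho c_0$ for all $k\le N$, then*

$$\sum_{k<N}|d_k|^2\le A_0\Big(|v_0|^2+\sum_{k<N}\lambda_k\Big),$$

*where*

$$\lambda_k=G(c_k,1,v_k)+c_kq(x_k)+\big||v_{k+1}|^2-|v_k|^2\big|.$$

The proof supposes the right side negligible, and finds one direction after another in which the steps are negligible. These directions move with $c_k$. Two lemmas are needed.

**Lemma 3.2.** *Let $W(\theta)\subseteq\mathbb R^m$, $\theta\in[0,\infty)^l$, be a tame family of nonempty convex sets, symmetric about $0$ and nondecreasing in each coordinate of $\theta$. For every $M\ge1$ there is $K\ge1$ such that*

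$$w\in W(\theta),\ \ |w|\le1/K\quad\Longrightarrow\quad Mw\in W(K\theta).$$

*Proof.* Otherwise (T1) provides tame curves $\theta(t)$ and $w(t)$, $0<t\le1$, with

$$w(t)\in W(\theta(t)),\qquad 0<|w(t)|\le t,\qquad Mw(t)\notin W(\theta(t)/t).$$

Write $w$ as in (1.3) near $0$. All the $\beta_l$ are positive. No nonzero linear functional is bounded on the curve $\tau\mapsto(\tau^{\beta_1},\dots,\tau^{\beta_J})$, $\tau\ge1$. Hence the convex hull of this curve and its negative is $\mathbb R^J$. So there is a finite set $T\subset[1,\infty)$ such that $(M,\dots,M)$ is interior to the convex hull of the points $\pm(\tau^{\beta_l})_l$, $\tau\in T$.

For small $t$, the point $(M,\dots,M)$ then lies in the convex hull of the points $\pm(\varphi_l(\tau t)/\varphi_l(t))_l$. Applying the linear map $\xi\mapsto\sum\xi_l\varphi_l(t)a_l$, we get

$$Mw(t)\in\operatorname{conv}\{\pm w(\tau t):\tau\in T\}.$$

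By (T3), $\theta(\tau t)\le\theta(t)/t$ in every coordinate when $\tau\in T$ and $t$ is small. The hull above is thus contained in $W(\theta(t)/t)$, a contradiction. ∎

Given $c>0$ and positive radii $R_1,R_2,\dots$, we construct orthonormal vectors $e_1,\dots,e_m$. Let $Q_0=I$. Suppose that $e_1,\dots,e_{l-1}$ are known, and let $Q_{l-1}$ be the projection onto their orthogonal complement. Put

$$\Omega_l=\{v:\ |\langle v,e_i\rangle|\le2R_i\ \text{ for } i<l,\quad R_l/2\le|Q_{l-1}v|\le2R_l\}.$$

Let $\sigma_l$ be the minimum of $G(c,1,\cdot)$ on this nonempty compact set. Choose a minimizer $w_l$ and put $e_l=Q_{l-1}w_l/|Q_{l-1}w_l|$.

With $\mathbb B$ the closed unit ball and $K\ge1$, define $W_0^K=\{0\}$ and

$$F_l^K=\{w\in KW_{l-1}^K+KR_l\mathbb B:\ G(c,K,w)\le K\sigma_l\},$$

$$W_l^K=\operatorname{conv}\big(W_{l-1}^K\cup F_l^K\cup(-F_l^K)\big).$$

These sets contain $0$, and $W_l^K$ increases with $K$ and $l$. By (T1) we may arrange that all objects with index $l$ are tame in $(c,R_1,\dots,R_l)$. We display only their dependence on $c$.

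**Lemma 3.3.**

*(a) There is $K_l$, depending only on $l$, such that $R_le_l\in K_lW_l^{K_l}$.*

*(b) For all $K,M\ge1$ there are $K'$ and $\rho'>0$ such that $MW_l^K\subseteq W_l^{K'}$ whenever $R_1,\dots,R_l\le\rho'c$.*

*Proof.* (a) Start with $K_0=1$, and put $K=2lK_{l-1}$. By induction, $w_l-Q_{l-1}w_l\in KW_{l-1}^K$. Hence $w_l\in F_l^K$, and $Q_{l-1}w_l\in(1+K)W_l^K$. As $|Q_{l-1}w_l|\ge R_l/2$, we can take $K_l=2(1+K)$.

(b) Define a family $W(\theta)$, with $\theta=(a,\varepsilon,s_1,r_1,\dots,s_l,r_l)$, by the same recursion as $W_l^K$, but using at stage $i$ the set

$$\{w\in aW_{i-1}+r_i\mathbb B:\ G(1,\varepsilon,w)\le s_i\}$$

in place of $F_i^K$. This family satisfies the hypothesis of Lemma 3.2. By (3.1),

$$c^{-1}W_l^K=W(K\theta)\quad\text{for}\quad\theta=(1,\ 1/c,\ \sigma_1/c^2,\ R_1/c,\ \dots,\ \sigma_l/c^2,\ R_l/c).$$

The elements of this set have norm at most $lK^l\max_iR_i/c$. Lemma 3.2 now gives the assertion. ∎

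*Proof of Theorem 3.1.* It is convenient to separate the changes of $v$ from those of $c$. A *path* is a finite sequence of pairs $(c_k,v_k)$ in which each move from $k$ to $k+1$ is of one of two kinds.

- A *step* has $c_{k+1}=c_k$, with $d_k$, $v_{k+1}$ and $\lambda_k$ as in the theorem.
- A *shift* has $c_{k+1}\ge c_k$, $v_{k+1}=v_k$, $d_k=0$ and $\lambda_k=0$.

The *energy* of a path is $E=\sum|d_k|^2$. Any sequence as in the theorem becomes a path when shifts are inserted.

Suppose the theorem is false. Then for every integer $\nu\ge1$ there is a path with $|v_k|\le c_0/\nu$ for all $k$ and $E>\nu(|v_0|^2+\sum\lambda_k)$. The symbols $o$ and $O$ refer to $\nu\to\infty$.

We prove the following by induction on $j=0,\dots,m$. For all large $\nu$ there are radii $R_1,\dots,R_j\in(0,c_0/\nu]$ and a subpath of consecutive moves, with energy $E>0$, that satisfies (i)–(iii) below. Here $z_k=Q_j(c_k)v_k$ and $R=\max|z_k|$, and sums and maxima extend over the subpath.

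(i) $R_l/2\le|Q_{l-1}(c_k)v_k|\le2R_l$ for all $l\le j$ and all $k$.

(ii) $R^2+\sum\lambda_k+\sum\big||z_{k+1}|^2-|z_k|^2\big|+R\sum_{\text{shifts}}|z_{k+1}-z_k|=o(E)$.

(iii) For every fixed $K$, $\sum\psi_j^K(k)=o(E)$, where $\psi_j^K(k)=\sup\{\langle d_k,w\rangle:w\in W_j^K(c_k)\}$.

For $j=0$ the whole path will do, since $R^2\le|v_0|^2+\sum\lambda_k$.

Assume (i)–(iii) for some $j$, and put $s_k=\sum_{l\le j}R_l|\langle d_k,e_l(c_k)\rangle|$. By Lemma 3.3(a), $s_k\le C\psi_j^{C}(k)$ for a constant $C$, so $\sum s_k=o(E)$. By (i), $R\le2R_l$ and $|\langle d_k,e_l(c_k)\rangle|\le4R_l$ for $l\le j$. Hence

$$|d_k|^2\le4s_k+|z_k-z_{k+1}|^2. \tag{3.2}$$

For $j=m$ we have $z_k=0$, and (3.2) gives the contradiction $E=o(E)$. It remains to pass from $j<m$ to $j+1$.

*Choice of the new subpath.* Divide the indices into consecutive blocks. If $\varrho$ is the value of $|z_k|$ at the first index of a block, the block continues as long as $\varrho/2\le|z_k|\le2\varrho$. The initial values $\varrho,\varrho'$ of successive blocks satisfy $\varrho^2\le\frac43|\varrho^2-\varrho'^2|$. By (ii), the sum of $\varrho^2$ over all blocks is $o(E)$. By (3.2), the moves joining different blocks have total energy $o(E)$.

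Choose $K(\nu)\to\infty$ so slowly that $\sum\psi_j^{K(\nu)}(k)=o(E)$. Let $\mu_k$ be the sum of $\psi_j^{K(\nu)}(k)$ and the terms with index $k$ in (ii). The total over all blocks of $\varrho^2+\sum\mu_k$ is $o(E)$, while the total of their energies is $(1-o(1))E$. So some block has energy $E'>0$ and satisfies

$$\varrho^2+\sum\mu_k=o(E'). \tag{3.3}$$

From now on, sums extend over the moves within this block. By (3.3), $\sum\psi_j^K(k)=o(E')$ for each fixed $K$, and $\sum s_k=o(E')$. In particular $\varrho>0$, by (3.2). Set $R_{j+1}=\varrho$. Then (i) holds for $j+1$, so $v_k\in\Omega_{j+1}(c_k)$, and therefore

$$\sigma_{j+1}(c_k)\le G(c_k,1,v_k). \tag{3.4}$$

*Proof of (iii) for $j+1$.* Fix $K$. There are $w^1,\dots,w^m\in F_{j+1}^K$ such that every element of $F_{j+1}^K$ is a linear combination of them with coefficients in $[-2,2]$. Indeed, take from $F^K_{j+1}$ a basis of its span whose volume is at least half the supremum, complete it with zeros, and use Cramer's rule. (This is the usual construction of an Auerbach basis.) There are also vectors $b^i$ with $|b^i|\le K\varrho$ and $w^i-b^i\in KW_j^K$. By (T1) we choose them all as tame functions of $(c,R_1,\dots,R_{j+1})$.

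Fix $i$ and omit it from the notation. For a step, the definition of $G$ and (3.4) give

$$\langle d_k,w(c_k)\rangle\le K\sigma_{j+1}(c_k)+Kc_kq(x_k)+\tfrac12|d_k|^2\le K\lambda_k+\tfrac12|d_k|^2. \tag{3.5}$$

Next we estimate the sum of the left sides. For a step, $Q_j(c_k)d_k=z_k-z_{k+1}$. Since $\varrho\le2R_l$ for $l\le j$,

$$\big|\langle d_k,w(c_k)\rangle-\langle z_k-z_{k+1},b(c_k)\rangle\big|\le K\psi_j^K(k)+2Ks_k.$$

For a shift, the same difference is at most $K\varrho|z_{k+1}-z_k|\le K\mu_k$. Summation by parts gives

$$\Big|\sum\langle z_k-z_{k+1},b(c_k)\rangle\Big|\le4K\varrho^2+2\varrho\sum|b(c_{k+1})-b(c_k)|=O(\varrho^2),$$

by (T2) and the monotonicity of $\{c_k\}$. Hence $\sum\langle d_k,w(c_k)\rangle=o(E')$. Together with (3.5) and the identity $|t|=2\max\{t,0\}-t$, this yields

$$\sum|\langle d_k,w(c_k)\rangle|\le E'+o(E').$$

By the choice of the $w^i$, it follows that

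$$\sum\psi_{j+1}^K(k)\le(2m+o(1))E'.$$

The constant $2m$ does not depend on $K$. Given $K$ and $M$, Lemma 3.3(b) provides $K'$ such that $M\psi_{j+1}^K(k)\le\psi_{j+1}^{K'}(k)$ for all $k$ once $\nu$ is large. Applying the last estimate to $K'$, we find that the upper limit of $\sum\psi_{j+1}^K(k)/E'$ is at most $2m/M$. Since $M$ is arbitrary, (iii) follows.

*Proof of (ii) for $j+1$.* Write $e=e_{j+1}$ and $t_k=\langle z_k,e(c_k)\rangle$. The new vectors are $z_k'=z_k-t_ke(c_k)$, and $|z_k'|^2=|z_k|^2-t_k^2\le4\varrho^2$.

For a step, $|t_{k+1}^2-t_k^2|\le4\varrho|\langle d_k,e(c_k)\rangle|$. These terms sum to $o(E')$, by Lemma 3.3(a) and (iii) for $j+1$. For a shift,

$$|z'_{k+1}-z'_k|\le|z_{k+1}-z_k|+4\varrho|e(c_{k+1})-e(c_k)|.$$

By (3.3) and (T2), $\varrho\sum_{\text{shifts}}|z'_{k+1}-z'_k|=o(E')$. This also controls the variation of $|z'_k|^2$ over the shifts, because $\big||z'_{k+1}|^2-|z'_k|^2\big|\le4\varrho|z'_{k+1}-z'_k|$. With (3.3), these estimates give (ii), and the induction is complete. ∎

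## 4. Convergence with Prescribed Penalties

We now combine Theorem 3.1 with the inequalities of Section 1. For a run and a number $B>0$, put

$$E_N=\sum_{k<N}|y^{k+1}-y^k|^2,\qquad S_N=\sum_{k<N}c_k\gamma_B(c_k).$$

**Theorem 4.1.** *Assume (H1) and (H2), and let $B>0$. There are positive constants $\bar c$, $\bar\eta$, $\delta$ and $A$ such that the following holds for every run with nondecreasing penalties, $c_0\ge\bar c$ and $\eta\le\bar\eta$.*

*(a) If $|y^k|\le B$ for all $k\le N$, then*

$$A^{-1}(1+S_N)\le1+E_N\le A(1+S_N). \tag{4.1}$$

*(b) If $1+|y^0|^2+S_\infty\le\delta c_0^2$, then*

$$\sup_k|y^k|^2+E_\infty\le A(1+|y^0|^2+S_\infty).$$

*In that case the run is stable, $\{y^k\}$ converges to a point of $Y$, and $h(x^k)$ and $f(x^k)-f^*$ are $o(1/c_k)$.*

*Proof.* The first inequality in (4.1) follows by summing (2.1) and using (1.7). For the remaining estimates let $\bar y=\lim_{c\to\infty}y_B(c)$, and take $A_0$ and $\rho$ from Theorem 3.1.

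The gap at $\bar y$ may be much larger than $\gamma_B$. We therefore first express $\bar y$ through the points $y_B(r)$, by Richardson extrapolation. Write $y_B(r)-\bar y$ as in (1.3) near $\infty$, where now all $\beta_l<0$. Consider the linear system

$$\sum_{i=0}^J\alpha_i=1,\qquad\sum_{i=0}^J\alpha_i\frac{\varphi_l(2^ir)}{\varphi_l(r)}=0\quad(l=1,\dots,J).$$

As $r\to\infty$, its matrix tends to the Vandermonde matrix with the distinct nodes $1,2^{\beta_1},\dots,2^{\beta_J}$. So for $r$ beyond some $r_1$ it has a bounded solution $\alpha_i(r)$, and

$$\bar y=\sum_i\alpha_i(r)\,y_B(2^ir),\qquad\sum_i\alpha_i(r)=1. \tag{4.2}$$

Let $\kappa\in(0,1)$, to be chosen below, and suppose that $\kappa c_0\ge r_1$. Put

$$U=\max_{k\le N}|y^k|,\qquad S'=\sum_{k<N}c_k\gamma_B(\kappa c_k),\qquad H=1+|y^0|^2+U+S'+(\kappa+\eta)E_N.$$

The constants $C_1$, $C_2$, $C_3$ below depend only on the program and on $B$.

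Let $m_k^i=y_B(2^i\kappa c_k)$. By (1.5), $c_k\pi_k(m_k^i)\ge-\xi_k$, where $\xi_k=c_k\gamma_B(\kappa c_k)+2^J\kappa|d_k|^2$. Hence $c_k|\pi_k(m_k^i)|\le c_k\pi_k(m_k^i)+2\xi_k$. Sum (1.4) with $y=m_k^i$ and use (1.7). This gives

$$\sum_{k<N}c_k|\pi_k(m_k^i)|\le C_1H.$$

Since $\pi_k$ is affine, (4.2) with $r=\kappa c_k$ now shows that

$$\sum_{k<N}\varepsilon_k\le C_2H,\qquad\text{where }\ \varepsilon_k=2c_k|\pi_k(\bar y)|+2\eta|d_k|^2. \tag{4.3}$$

Put $v_k=\bar y-y^k$ and $D_k=|v_k|^2-|v_{k+1}|^2$. Then $v_{k+1}=v_k-d_k$, and (1.4) gives $0\le2c_k\Gamma_k\le D_k+\varepsilon_k$. Using (3.1), we obtain

$$G(c_k,1,v_k)\le\tfrac12(D_k+\varepsilon_k),\qquad c_kq(x^k)\le\tfrac12\varepsilon_k,\qquad|D_k|\le D_k+2\varepsilon_k.$$

Therefore

$$\sum_{k<N}\lambda_k\le\tfrac32|v_0|^2+3\sum_{k<N}\varepsilon_k,\qquad\max_{k\le N}|v_k|^2\le|v_0|^2+\sum_{k<N}\varepsilon_k.$$

By Theorem 3.1 and (4.3), we have $E_N+U^2\le C_3H$, provided that $U+B\le\rho c_0$.

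Now fix $\kappa=\bar\eta=\min\{1/(4C_3),1/16\}$. The terms $C_3(\kappa+\eta)E_N\le\frac12E_N$ and $C_3U\le\frac12U^2+\frac12C_3^2$ can then be absorbed in the left side. By (T3), $\gamma_B(\kappa c)\le C_4\gamma_B(c)$ for some $C_4$ and all large $c$. Hence, for $\bar c$ large enough and a further constant $C_5$,

$$U+B\le\rho c_0\quad\Longrightarrow\quad E_N+U^2\le C_5(1+|y^0|^2+S_N). \tag{4.4}$$

Taking also $\bar c\ge2B/\rho$ proves (a).

For (b), put $H_0=1+|y^0|^2+S_\infty$. We may assume $C_5\ge1$. We show by induction on $N$ that $E_N+U^2\le C_5H_0$. The case $N=0$ is clear. Suppose the bound holds for $N$, and apply (1.6) with $k=N$, $r=\kappa c_N$ and $y=y_B(r)$. We have $\kappa+2\eta\le\frac14$ and $|d_N|^2\le2|y^{N+1}-y|^2+2|y^N-y|^2$, so

$$|y^{N+1}-y|^2\le3|y^N-y|^2+4C_4S_\infty.$$

Thus $(\max_{k\le N+1}|y^k|+B)^2\le C_6H_0$, with $C_6$ independent of $N$ and of the run. If $\delta=\rho^2/C_6$, then (4.4) applies to $N+1$, which completes the induction. The last assertions follow from Theorem 2.1. ∎

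The restrictions in Theorem 4.1 take a simple form in three cases.

**Corollary 4.2.** *Let $y^0$ be given, and let $\eta$ be sufficiently small.*

*(a) Let $c_k\to\infty$. If (S) holds, then for all large $i$ every run from $y^0$ with penalties $c_i,c_{i+1},\dots$ is stable. If (S) fails, no such run is stable, for any $i$.*

*(b) If $\Gamma(y,r)=0$ for some $y$ and $r$, there is $\hat c$ such that every run from $y^0$ with $c_0\ge\hat c$ is stable, whether its penalties are bounded or not.*

*(c) Suppose that $|p(u)-f^*|\le\ell|u|$ for some $\ell$ and all $u$ near $0$. Then there are $B$ and $\hat c$ such that every run from $y^0$ with $c_0\ge\hat c$ satisfies (4.1) for all $N$. Such a run is stable if and only if $\sum c_k\gamma_B(c_k)<\infty$.*

*Proof.* In (a), the tails of the series tend to $0$ while $c_i\to\infty$. In (b), $S_\infty=0$ if $B>|y|$ and $c_0\ge r$. So both follow from Theorems 4.1(b) and 2.1(c).

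For (c), let the assumed bound hold for $|u|\le\varepsilon$. As $f$ is bounded below, we can enlarge $\ell$ so that $\ell>0$ and $p(u)\ge f^*-\ell|u|$ for all $u$. Let $B=\max\{|y^0|,12\ell\}$ and $c_0\ge B/\varepsilon$, and suppose that $|y^k|\le B$. In (1.2) we use

$$L(x^k,y^k,c_k)=f(x^k)+\frac{|y^{k+1}|^2-|y^k|^2}{2c_k},\qquad\min_xL(x,y^k,c_k)\le p\Big(-\frac{y^k}{c_k}\Big)-\frac{|y^k|^2}{2c_k}.$$

This gives $|y^{k+1}|^2\le2\ell|y^k|+2\ell|d_k|+2\eta|d_k|^2$. If $|y^{k+1}|\ge|y^k|$, then $|d_k|\le2|y^{k+1}|$, and for $\eta\le1/16$ it follows that $|y^{k+1}|\le12\ell$. Thus $|y^k|\le B$ for all $k$, and Theorem 4.1(a) applies. ∎

Put $\beta=\sup_B\beta_B$. For penalties of order $k^\omega$ with $\omega>0$, condition (S) holds exactly when

$$\omega(\beta-1)>1.$$

Much as a growth exponent governs the speed in Luque's (1984) convex theory, the exponent $\beta$ governs the required growth of the penalties here. By Proposition 1.2(c), some sequence of penalties satisfies (S) if and only if $Y\ne\emptyset$.

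**Example.** Minimize $x_1^4+x_1x_2$ over $[-1,1]^2$ subject to $x_2=0$. Here $p(u)=-3(|u|/4)^{4/3}$ for $|u|\le1$. The multiplier is critical, and there is no saddle point, even locally. Thus none of the second order conditions quoted in Section 1 holds. We have $\beta_B=2$ for every $B$. By Corollary 4.2(c), a run with large $c_0$ and small $\eta$ is stable if and only if $\sum1/c_k<\infty$.

**Remark.** Some restriction on the start is needed in Theorem 4.1(b). Let $X=\{-1,0,1\}$, $f(x)=-x^2/2$ and $h(x)=x$, so that $\Gamma(0,1)=0$. For any $c_0\ge1$ and $c_k=c_0+k$, the multipliers $y^k=(-1)^k(c_k/2-1/4)$ belong to an exact run in which $|h(x^k)|=1$ for all $k$.

Assumption (H2) cannot be dropped either. Keep $f$ and $h$, and let $X=\{0\}\cup\{\pm a_i:i\ge0\}$ with $a_i=2^{-i^2}$. Again $\Gamma(0,1)=0$. For a constant penalty $c\ge2$, the exact $x^k$ is a point of $X$ nearest to $-y^k/(c-1)$. Whenever $a_{i+1}/a_i<1/(c-1)$, the exact run from $y^0=ca_i/2$ alternates between $\pm ca_i/2$. Such starting points come arbitrarily close to $0$.

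## 5. Convergence with Adaptive Penalties

In practice the penalty is usually raised only when the infeasibility fails to decrease fast enough, an idea that goes back to Powell (1969). Given $\zeta\in(0,1)$ and $\tau>1$, put $c_1=c_0$ and, for $k\ge1$,

$$c_{k+1}=\begin{cases}c_k&\text{if }|h(x^k)|\le\zeta|h(x^{k-1})|,\\ \tau c_k&\text{otherwise.}\end{cases} \tag{5.1}$$

For this rule no condition on the start is required.

**Theorem 5.1.** *Assume (H1) and (H2), and consider an exact run with rule (5.1) and arbitrary $y^0$ and $c_0>0$. Then $\{y^k\}$ converges if and only if $Y\ne\emptyset$. In that case the conclusions of Theorem 2.1(b) hold.*

*Proof.* By Theorem 2.1(b), only the sufficiency of $Y\ne\emptyset$ has to be shown. If the penalty is raised finitely often, then $|d_k|$ eventually decreases geometrically and $\{y^k\}$ converges. So let $c_k\to\infty$, and take any $y\in Y$. By (1.4) and Proposition 1.2(b),

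$$|y^{k+1}-y|^2+2c_k\Gamma_k\le|y^k-y|^2+2ac_k^{-s}|d_k|^{1+s}. \tag{5.2}$$

Let $I_i$ be the finite interval of indices with $c_k=\tau^ic_0$. Let $M_i$ be the largest of the numbers $|y^k-y|$ and $|y^{k+1}-y|$ for $k\in I_i$. On $I_i$ we have $|d_k|\le2M_i$. We also have $|d_k|\le\zeta|d_{k-1}|$, except possibly at the first and last index. Hence, for a constant $C$,

$$\sum_{k\in I_i}2ac_k^{-s}|d_k|^{1+s}\le C\tau^{-is}(1+M_i^2).$$

By (5.2),

$$1+M_i^2\le1+M_{i-1}^2+C\tau^{-is}(1+M_i^2).$$

Since $\sum\tau^{-is}<\infty$, the sequence $\{M_i\}$ is bounded, and so the last terms in (5.2) are summable. It follows that $c_k\Gamma_k\to0$, and that $|y^k-y|$ converges for every $y\in Y$.

Let $\hat y$ be a cluster point of $\{y^k\}$. By Proposition 1.2(a), $\hat y\in Y$. Therefore $|y^k-\hat y|$ converges, and its limit must be $0$. ∎
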